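# Non-Elementary Retrieval in Sparse Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Hopfield networks can reach a stored pattern exactly, after finitely many updates. The known guarantees cover queries that need one update. We show that, for general queries, the number of updates can be a tower of exponentials whose height is proportional to the number of patterns. This holds for every α-normmax and for every sparse α-entmax other than sparsemax, even with normalized, well-separated patterns that have bounded integer entries. Sparsemax is a true exception. For 1.5-entmax we also prove an unconditional computational lower bound: no algorithm running in elementary time can predict which of two patterns will be retrieved.

## 1 Introduction

Modern Hopfield networks retrieve memories by iterating an attention map (Ramsauer et al., 2021). With softmax attention, retrieval is only approximate. Santos et al. (2024) showed that sparse transformations allow **exact retrieval**, in which the state equals a stored pattern after some finite number $T$ of steps. They proved a sufficient condition for $T=1$, which depends on the transformation only through its **margin**.

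Two improvements suggest themselves. One is to bound $T$ for every query that is eventually retrieved. The other is to replace the sufficient condition by a checkable characterization. Both look plausible, since the updates decrease an energy and the patterns may be assumed well separated. We show that both fail, by more than any fixed number of exponentials. Our contributions are:

- We show that a margin lets one network execute a sequence of attention layers and loops (§3).
- We prove a **tower lower bound** on $T$ for all sparse entmax and normmax networks except sparsemax (§4.1).
- We prove that predicting the retrieved pattern is **TOWER-hard** for 1.5-entmax (§4.2).
- We check that the exception is necessary, by giving an elementary upper bound for sparsemax (§5).

**Notation.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. A bound is *elementary* if it is at most an iterated exponential of fixed height. We write $\triangle_N$ for the probability simplex and $\mathbf 1$ for an all-ones vector. All dynamics are in exact arithmetic.

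## 2 Background

### 2.1 Sparse transformations

Let $\hat y_\Omega(\theta)=\arg\max_{y\in\triangle_N}\theta^\top y-\Omega(y)$. For $1<\alpha<\infty$, **α-entmax** (Peters et al., 2019) and **α-normmax** (Blondel et al., 2020) use, respectively,

$$\Omega(y)=\frac{\|y\|_\alpha^\alpha-1}{\alpha(\alpha-1)}\qquad\text{and}\qquad\Omega(y)=\|y\|_\alpha-1.$$

Sparsemax is 2-entmax. The margins are $m=1/(\alpha-1)$ and $m=1$. A score at least $m$ below the maximum receives weight zero, and deleting it leaves the other weights unchanged. Equal scores receive equal weights, and a common shift of the scores has no effect.

### 2.2 Exact retrieval

Let the patterns $x_1,\dots,x_N\in\mathbb R^D$ be the rows of $X$. At inverse temperature $\beta>0$, the network iterates

$$q^{(t+1)}=X^\top\hat y_\Omega(\beta Xq^{(t)}).\tag{1}$$

The query $q^{(0)}$ *exactly retrieves* $x_i$ if $q^{(t)}=x_i$ for all $t\ge T$. The least such $T$ is the *retrieval time*.

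Write $\Delta_i=x_i^\top x_i-\max_{j\ne i}x_i^\top x_j$. Santos et al. (2024, Prop. 2) prove that if all patterns have norm $M$ and $\Delta_i\ge m/\beta+2M\epsilon$, then every query within distance $\epsilon$ of $x_i$ retrieves it in one step. Our examples satisfy this hypothesis with a large radius.

**Definition 1 (Benign instances).** A family of instances $(X,\beta,q^{(0)})$ is *benign* if:

- $\beta$ is fixed and $D=O(N)$;
- the entries of $X$ and $q^{(0)}$ are integers bounded by a constant;
- the patterns of each instance have a common norm $M$, and $\Delta_i\ge\max\{0.99M^2,\,100m/\beta\}$ for all $i$.

In a benign instance, every pattern is retrieved in one step from anywhere within distance $0.49M$ of it.

## 3 Programs Inside a Hopfield Network

Fix $\beta_0>0$ and put $\psi(\theta)=\hat y_\Omega(\beta_0\theta)$.

**Definition 2 (Program).** A *program* applies a sequence of stages to a vector $z$. Each stage has rational data and is of one of three kinds.

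- A **layer**, with keys $K$ and values $V$, applies $z\mapsto V^\top\psi(Kz)$ once.
- A **loop**, with keys $K$ and test $g$, repeats $z\mapsto K^\top\psi(Kz)$ until an output satisfies $g^\top z\ge1$.
- The **terminal stage**, with keys $K$, outputs the index of the largest entry of $Kz$.

The first stage is a layer with one row, whose value initializes $z$. The last stage is terminal, and no two loops are adjacent. The program is *valid* if every loop stops, all earlier outputs of that loop satisfy $g^\top z\le-1$, and the terminal winner leads by at least 1.

We include an all-ones column in every value matrix and every loop. Then $z$ always has a constant coordinate, so tests and the scores of non-loop stages may be affine functions.

**Proposition 1 (Compilation).** *Fix $\Omega$, $\beta_0$, a positive even integer $\nu$, and a finite list of stages. Valid programs with $J$ stages from this list can be converted in polynomial time into benign instances with $N=\Theta(J)$. Each terminal row corresponds to a stored pattern, and the query exactly retrieves the pattern of the output row. The retrieval time is at least the total number of loop iterations.*

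*The resulting $\beta$ is a rational multiple of $\beta_0\nu^{1-\alpha}$ for entmax, and of $\beta_0\nu^{1/\alpha-1}$ for normmax.*

The proof is in App. A.1. The margin ensures that only one stage receives weight at any time.

## 4 Lower Bounds for Exact Retrieval

### 4.1 Retrieval time

**Proposition 2 (Tower lower bound).** *Consider α-normmax with $\alpha>1$, or α-entmax with $\alpha>1$ and $\alpha\ne2$. There is a benign family whose $n$-th instance has $N=\Theta(n)$ patterns and a query that exactly retrieves a pattern, with retrieval time*

$$T\ge\mathrm{tow}(n).$$

*If $\alpha$ is rational, then $\beta$ can be taken rational.*

The proof, in App. A.2, uses a loop with three rows and two coordinates. One coordinate starts at $\epsilon$ and needs $\Omega(1/\epsilon)$ steps to escape a neutral fixed point. Meanwhile the other contracts to $2^{-\Omega(1/\epsilon)}$, and this value starts the next loop.

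### 4.2 Predicting the retrieved pattern

A slow trajectory could still have an easily predicted endpoint. The next result rules this out.

**Proposition 3 (Computational lower bound).** *Let $\mathcal L\subseteq\mathbb N$ be decidable in time $O(\mathrm{tow}(n))$ on $n$-bit inputs. There is a polynomial-time map from inputs $I$ to benign 1.5-entmax instances, with rational $\beta$, $N=\Theta(n)$, and two distinguished patterns $x_{\rm yes}$ and $x_{\rm no}$. The query exactly retrieves $x_{\rm yes}$ if $I\in\mathcal L$, and $x_{\rm no}$ otherwise.*

By the time hierarchy theorem, there is $c>0$ such that **every algorithm deciding exact retrieval for 1.5-entmax takes more than $\mathrm{tow}(cN)$ steps on infinitely many instances**. By padding, the problem is hard for the class TOWER of Schmitz (2016). In particular, no necessary and sufficient condition for exact retrieval can be checked in elementary time.

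The proof is in App. A.3. Layers of 1.5-entmax evaluate polynomials exactly, and a suitable loop counts an exact number of steps. Together they compute powers of two and read one binary digit of a square root. That digit tells whether a Diophantine equation has a solution of tower size.

## 5 The Sparsemax Exception

**Proposition 4 (Elementary bound for sparsemax).** *Let a rational sparsemax instance have total bit length $S$. If its query exactly retrieves a pattern, then $T\le2^{2^{\mathrm{poly}(S)}}$.*

The proof is in App. A.4. Together with Proposition 2, it shows that, among entmax and normmax transformations with rational $\alpha>1$, **sparsemax is the only one whose retrieval time has an elementary bound**. The margin cannot detect this difference, since sparsemax and every normmax have margin 1.

## 6 Related Work

The closest work is that of Santos et al. (2024, 2025), who establish exact retrieval through margins. Hu et al. (2023) bound the retrieval error of sparsemax networks. Villatoro (2026) gives geometric convergence rates for softmax networks near well-separated patterns.

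Binary Hopfield networks can have exponentially long transients (Goles and Martínez, 1989) and can simulate polynomial space (Orponen, 1996). Šíma et al. (2000) construct analog networks that converge more slowly than binary ones of the same description length, and obtain universality with an external clock. Du et al. (2017) prove an exponential lower bound for gradient descent, and Anagnostides et al. (2026) a doubly exponential one for fictitious play. We know of no earlier non-elementary lower bound for a Hopfield network without external input.

Several ingredients come from elsewhere. Passing a contracted coordinate to the next saddle is the mechanism of Du et al. (2017). Their saddles multiply the waiting time, whereas our neutral ones exponentiate it. Our counter is an approximate Fatou coordinate (Milnor, 2006). Counting the zeros of a polynomial through binary digit sums follows Mazzanti (2002), and reading binomial coefficients as digits is a classical device (see Shamir, 1979). The first step of App. A.4 is an error-bound argument in the style of Luo and Tseng (1992).

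## 7 Conclusions

Margins and separation control retrieval near a stored pattern, but they give no elementary control of the global dynamics. Our examples are worst cases: they require exact arithmetic, a tuned temperature, and specially chosen queries. We prove computational hardness only for 1.5-entmax. Whether exact retrieval is decidable for that transformation remains open.

## A Proofs

### A.1 Proof of Proposition 1

All constants below are independent of $J$.

**Copies.** Repeat each row of each nonterminal stage $\nu$ times. Splitting every weight into $\nu$ equal parts multiplies $\Omega$, up to an additive constant, by $\nu^{1-\alpha}$ for entmax and by $\nu^{1/\alpha-1}$ for normmax. Let $\beta$ be $\beta_0$ times this factor. Each stage then computes the same map as before. Multiply the terminal keys by an integer greater than $m/\beta$.

**Wires.** Each layer writes on a fresh block of coordinates, called a wire. Each stage reads the wire written by its predecessor, and a loop writes on the wire it reads.

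Turn every row into a pattern by placing its key on the wire it reads. For a layer, also place its value on the wire it writes. The first stage needs no key.

Suppose $q$ is a convex combination of the patterns of stage $j$, and let $z$ be its component on the wire written by that stage. The patterns of stage $j+1$ have scores $K_{j+1}z$. If stage $j$ is a loop, its own patterns have scores $K_jz$.

**Tests.** For each loop $j$, add $\Lambda_1g_j$ to every key of stage $j+1$. This shifts that stage's scores by $\Lambda_1g_j^\top z$. For a large integer $\Lambda_1$, all scores of stage $j+1$ exceed those of stage $j$ by $m/\beta$ when $g_j^\top z\ge1$. The reverse holds when $g_j^\top z\le-1$.

**Order.** Append $\Lambda_2p_j$ to every pattern of stage $j$, where

$$p_j=(7,\dots,7,9,f_j,0,\dots,0)\in\mathbb Z^{\{0,\dots,J\}}.$$

The entry $f_j$ is in position $j$, and equals 3 for loops and 4 otherwise. The quantity $(p_i-7\cdot\mathbf 1)^\top p_j$ is

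- negative for $i<j$;
- $18+f_j(f_j-7)=6$ for $i=j$;
- $2f_j$ for $i=j+1$;
- zero for $i>j+1$.

Inner products on the wires are bounded. Hence, for a large integer $\Lambda_2$, a state in layer $j$ gives weight only to stage $j+1$. A state in loop $j$ gives weight only to stage $j$ or only to stage $j+1$, as its test dictates.

Starting from the first stage, (1) therefore executes the program, one stage application per update. It reaches the winning terminal pattern exactly.

**Separation.** Multiply all patterns by a fixed common denominator and divide $\beta$ by its square. The resulting vectors $\bar x_i$ have bounded integer entries, and $M_0^2=\max_i\|\bar x_i\|^2=O(J)$.

Let $o_i\in\{0,1\}^{M_0^2}$ have its first $M_0^2-\|\bar x_i\|^2$ entries equal to one and the rest zero. Take a Sylvester–Hadamard matrix of order $H=O(J)$, with $H\ge\max\{N,99M_0^2,100m/\beta\}$.

Group the copies of each row in pairs. Give each pair its own Hadamard row $h$, and extend the two patterns to $(\bar x_i,o_i,h)$ and $(\bar x_i,-o_i,-h)$. Extend each terminal pattern to $(\bar x_i,o_i,h)$, again with its own $h$. All squared norms now equal $M^2=M_0^2+H$, and distinct patterns have inner product at most $M_0^2$. Thus $\Delta_i\ge H$.

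Let $q^{(0)}$ be the mean of the first stage's patterns. The instance is benign. By induction, copies receive equal weights, so the new coordinates of the state vanish until the terminal pattern is reached. That pattern is a fixed point because $\Delta_i\ge m/\beta$. ∎

### A.2 Proof of Proposition 2

**The loop.** Use three rows, with key columns $(2,-1,-1)$ and $(0,1,-1)$, and call the corresponding coordinates $a$ and $b$. Put

$$\omega(a)=\Omega\big(\tfrac13(1+a,\,1-a/2,\,1-a/2)\big),\qquad\beta_0=\omega''(0).$$

Along this line,

$$\sum_i y_i^\alpha=3^{1-\alpha}\Big[1+\tfrac12\tbinom\alpha2a^2+\tfrac14\tbinom\alpha3a^3+O(a^4)\Big].$$

Hence $\beta_0=3^{1-\alpha}/2$ for entmax, and $\beta_0=(\alpha-1)3^{1/\alpha-1}/2$ for normmax.

Near the uniform distribution, $\Omega$ is analytic. Its Hessian at that point, restricted to $\mathbf 1^\perp$, is a positive multiple of the identity. So the loop map $(a,b)\mapsto(a^+,b^+)$ is analytic near zero, with Jacobian $\mathrm{diag}(1,1/3)$ at zero. By symmetry, $a^+$ is even in $b$ and $b^+$ is odd in $b$.

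When $b=0$, optimality gives $\omega'(a^+)=\beta_0a$. For both families this yields

$$a^+=a+\tfrac{2-\alpha}{4}a^2+O(a^3).$$

For 2-normmax it yields $a^+=a/\sqrt{1-a^2/2}=a+a^3/4+O(a^5)$. If $\alpha>2$, reverse the sign of the first column.

In all the stated cases there is therefore $C\ge1$ such that, for every sufficiently small $\delta>0$,

$$a+\tfrac15a^3-Cb^2\le a^+\le a+Ca^2+Cb^2,\qquad\tfrac14b\le b^+\le\tfrac12b\tag{2}$$

whenever $0\le a\le2\delta$ and $0<b\le\delta^2$. Fix a sufficiently small rational $\delta$.

**One passage.** Start at $a_0=b_0=\epsilon\in(0,\delta^2]$. Until $a$ reaches $\delta$, (2) gives $0<b_t\le2^{-t}\epsilon$ and

$$a_t\ge\epsilon-\tfrac43C\epsilon^2+\tfrac15\sum_{s<t}a_s^3\ge\tfrac12\epsilon+\tfrac1{40}t\epsilon^3.$$

So $a$ does reach $\delta$. On the other hand, induction gives $a_t\le\epsilon+5Ct\epsilon^2\le2\epsilon$ for $t\le1/(5C\epsilon)$. The passage thus takes more than $1/(5C\epsilon)$ steps.

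Put $\gamma=\delta^3/100$. The first iterate with $a\ge\delta$ has $a\le2\delta$. It avoids at least one of the intervals $(\delta,\delta+2\gamma)$ and $(\delta+2\gamma,\delta+4\gamma)$, and by (2) the next iterate lies beyond both. Hence at least one of the tests $(a-\delta-\gamma)/\gamma$ and $(a-\delta-3\gamma)/\gamma$ is valid. Choose such a test.

**Repetition.** Follow the loop by a layer with scores $(0,b,-b)$ and two value columns equal to $(0,1,-1)$. By (2) with $a=0$, it outputs $(\epsilon',\epsilon')$, where

$$0<\epsilon'\le\epsilon\,2^{-1/(5C\epsilon)}.$$

Chain $n$ such passages, starting from $\epsilon_1=\delta^2$, and end with a terminal stage that has one row. The numbers $\tau_j=1/(5C\epsilon_j)$ satisfy $\tau_1\ge2$ and $\tau_{j+1}\ge2^{\tau_j}$. The last loop therefore runs for at least $\mathrm{tow}(n)$ iterations.

Only finitely many distinct stages occur, so Proposition 1 applies. If $\alpha=u/v$ with positive integers $u,v$, choosing $3\nu=6^{uv}$ makes $\beta$ rational. ∎

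### A.3 Proof of Proposition 3

Take $\beta_0=2$ and $\nu=4$, so the compiled $\beta$ is rational. For 1.5-entmax we then have $\psi(\xi)_i=(\xi_i+\tau)_+^2$, where $\tau$ normalizes the weights.

#### Step 1: Polynomials

Let $\xi_1,\xi_2,\dots$ be finitely many rational affine forms in a bounded input. Scale them so that a layer with scores $0,\pm\xi_1,\pm\xi_2,\dots$ has full support. Its weights satisfy

$$y_{+j}+y_{-j}-2y_0=2\xi_j^2.$$

Squares of affine forms span the polynomials of degree at most two. Thus any fixed rational polynomial map can be evaluated **exactly**, on a bounded set, by a fixed sequence of layers.

#### Step 2: An exact counter

**Lemma 1.** *For each dimension of the vector $d$, there are an integer $R\ge10$ and a loop with state $(d,b,a,w)$, up to rational rescaling of coordinates, with the following property. Suppose that*

$$\big|\|d_0\|^2-1\big|\le R^{-2},\qquad0\le b_0\le R^{-2},\qquad a_0>0,\qquad w_0=a_0^2.$$

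*Suppose also that $\|d_0\|/a_0$ is within $1/20$ of $L+\phi$, where $L>R$ is an integer and $\phi\in\{0,\frac12\}$. Then the loop is valid and stops after exactly $L-R$ iterations. Its output satisfies*

$$d=\mu d_0,\qquad b=\mu2^{R-L}b_0,\qquad|1/a-R-\phi|\le\tfrac1{10}$$

*for some $\mu\in[0.9,1.1]$.*

*Proof.* We choose a column $\chi_j$ for each coordinate. Each coordinate of $d$ uses $(1,1,-1,-1)$ on four rows of its own, and $b$ uses $(1,-1)$ on two more. On thirteen further rows, set

$$2\chi_a=(2,-2,1,-1,2,-1,-1,0,0,0,0,0,0),$$
$$4\chi_w=(1,1,-1,-1,0,0,0,1,-1,2,-2,3,-3).$$

The columns are orthogonal and each sums to zero. Summing over rows,

$$\textstyle\sum\chi_a^2=4,\quad\sum\chi_w^2=2,\quad\sum\chi_a^3=\frac34,\quad\sum\chi_a^2\chi_w=\frac38,\quad\sum\chi_a\chi_w^2=\sum\chi_w^3=0.$$

Pad with zero rows to a total of $k=64\lambda^4-1$, for an integer $\lambda$. Use the key columns $\lambda\chi_j$, and write the state as $z=\tilde z/(16\lambda^3)$.

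Put $\xi=\sum_j\tilde z_j\chi_j$. When $\|d\|$ is near 1 and the other coordinates are small, the support is full and

$$y_i=\frac{(\sigma+\xi_i/2)^2}{k+1},\qquad k\sigma^2+\tfrac14\|\xi\|^2=k+1,\qquad\sigma>0.$$

Therefore $\tilde z_j^+=\frac14\sigma\|\chi_j\|^2\tilde z_j+\frac1{16}\sum_i\chi_j(i)\xi_i^2$. Writing $\tilde z=(d,b,\frac{64}3a,\frac{64}3w)$, we obtain the exact recursion

$$d^+=\sigma d,\qquad b^+=\tfrac12\sigma b,\qquad a^+=a(\sigma+a+w),\qquad w^+=\tfrac12(\sigma w+a^2).\tag{3}$$

Define

$$\ell=\|d\|/a,\qquad e=\|d\|^2-1,\qquad\eta=w/a-a,\qquad E=|e|+|\eta|+b.$$

Implied constants below depend only on $k$. For small $a$ and $E$, we have $\sigma^2=1-e/k+O(a^2+b^2)$. Then (3) gives

$$|e^+|\le(1-\tfrac1{2k})|e|+O(a^2+b^2),\qquad b^+\le\tfrac23b,$$

$$|\eta^+|=\Big|\frac{\sigma(a+\eta)+a}{2(\sigma+a+w)}-a(\sigma+a+w)\Big|\le\tfrac23|\eta|+O(aE+a^2).$$

Consequently,

$$E^+\le(1-\tfrac1{4k})E+O(a^2),\qquad\ell-\ell^+=\frac{\|d\|(1+a+\eta)}{\sigma+a+w}=1+O(E+a^2).\tag{4}$$

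The purpose of $w$ is to cancel the term of order $a$ in the last expression, whose sum over the run would be unbounded.

For large $R$, we claim that all $t\le L-R$ satisfy

$$E_t=O(R^{-2}),\qquad\ell_t=\ell_0-t+O(1/R).$$

If this holds through time $t$, then $a_s\le2/(\ell_0-s)$ for $s\le t$. Hence $\max_s a_s^2=O(R^{-2})$ and $\sum_s a_s^2=O(1/R)$. The first part of (4) now gives $E_{t+1}=O(R^{-2})$ and $\sum_sE_s=O(1/R)$, with constants independent of $t$. Summing the second part completes the induction.

Since $1/a_t=\ell_t(1+O(R^{-2}))$, we have $1/a_t\ge R+0.9$ for $t<L-R$. At $t=L-R$ we have $|1/a_t-R-\phi|\le0.1$. A fixed multiple of $a-1/(R+\frac34)$ is therefore a valid test. The remaining assertions follow from (3), with $\mu=\prod_t\sigma_t=\|d\|/\|d_0\|$. ∎

#### Step 3: Registers

The loop rescales its data by an uncontrolled factor, so we store ratios. Encode registers $v\in[0,1]^p$ by any vector $\pi(1,v)$ with $1/(p+2)\le\pi\le2$.

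For a rational polynomial map $f$, the vector $\pi^{\deg f}f(v)$ is a polynomial in the encoding, so Step 1 computes it. Suppose a designated part of this vector has norm bounded away from zero. We can rescale the whole vector so that this part has squared norm within $R^{-2}$ of 1. To do so, multiply by a fixed rational polynomial approximating $x^{-1/2}$, evaluated at that squared norm. Ratios remain exact.

This gives three instructions.

**(A) Arithmetic:** $v\leftarrow f(v)/g(v)$, for fixed rational polynomials with $g(v)$ bounded below by a positive constant. Compute and normalize $(g(v),f(v))$.

**(B) Exponentiation:** if $v_i=1/L$ for an integer $L>R$, replace $v_i$ by $2^{-L}$. Run Lemma 1 from

$$d_0=\pi'(2,\,2v,\,\|v\|^2),\qquad a_0=\pi'(2+\|v\|^2)v_i,\qquad b_0=\pi'R^{-2},\qquad w_0=a_0^2,$$

where $\pi'$ normalizes $d_0$ as above. Since $\|d_0\|=\pi'(2+\|v\|^2)$, we have $\|d_0\|/a_0=L$ exactly. The output contains $2\mu\pi'(1,v)$, and $2^{1-R}R^2b=2\mu\pi'2^{-L}$. A linear map gives the new encoding.

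**(C) Final test:** given that $x=\sqrt{1+v_1^2}/v_2\ge2R$ is within $1/20$ of a multiple of $\frac12$, decide whether that multiple is an integer. Run Lemma 1 from $d_0=\pi'(1,v_1,0,\dots,0)$, $a_0=\pi'v_2$, $b_0=0$ and $w_0=a_0^2$. End with two terminal scores, equal to a large fixed multiple of $\pm(a-1/(R+\frac14))$.

By Proposition 1, it remains to decide $\mathcal L$ with a constant number of registers and $\Theta(n)$ instructions from a fixed finite list.

#### Step 4: Deciding $\mathcal L$

We use the bounded form of the Davis–Putnam–Robinson–Matiyasevich theorem (Adleman and Manders, 1976). It also follows from Gaifman and Dimitracopoulos (1982) together with Parikh's theorem.

> For every relation on natural numbers decidable in elementary time, there is an integer polynomial $Q$ such that the relation holds at $x$ if and only if $Q(x,u)=0$ has a solution $u$ in natural numbers. When a solution exists, there is one bounded by a fixed elementary function of $x$.

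Apply this to the relation "the machine for $\mathcal L$ accepts $I$ within $u_1$ steps." Treat $u_1$ as another unknown and square the polynomial. We obtain a fixed polynomial $P\ge0$ and constants $\kappa,c_0$ such that, for every integer $U\ge\mathrm{tow}(n+c_0)$,

$$I\in\mathcal L\iff Z:=\#\{u\in\{0,\dots,U-1\}^\kappa:P(I,u)=0\}>0.$$

Starting from $1/(2R)$, apply (B) $n+c_0$ times to obtain $1/s$. Apply it once more, to a copy, to obtain $1/U$ with $U=2^s$. Horner's rule then computes $I/U\le1$ in $n$ instructions of type (A). The rest of the program has constant length.

**Encoding the count.** Fix an integer $c\ge\max\{1,\deg P\}$, depending only on $P$, such that $P(I,u)\le U^c/2$ on the box. Define

$$\delta_u=(U^c-1)\big(U^c+1-P(I,u)\big)<U^{2c}.$$

If $P(I,u)=0$, then $\delta_u=U^{2c}-1$ has $2cs$ ones in binary. Otherwise it has exactly $cs$ ones. Indeed, for $1\le j\le U^c$, the two base-$U^c$ digits of $(U^c-1)j$ are $j-1$ and $U^c-j$, and these are bitwise complements.

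Concatenate these blocks into the integer

$$Y=\sum_u\delta_u\,U^{2c\,(U^\kappa-1-\sum_i u_iU^{i-1})}.$$

With $h=csU^\kappa$, it has $h+csZ$ ones. By Kummer's theorem,

$$\text{the exponent of }2\text{ in }\tbinom{2Y}{Y}\text{ is }h+csZ.\tag{5}$$

**Computing $1/Y$.** Put $\rho_i=U^{-2cU^{i-1}}$. Then

$$4^{-h}Y=(1-U^{-c})\sum_u\big(1+U^{-c}-U^{-c}P(I,u)\big)\prod_i\rho_i^{u_i}\ \in[\tfrac14,1].\tag{6}$$

The right side is a fixed polynomial in $I/U$, $1/U$, and the sums

$$\sum_{u=0}^{U-1}u^r\rho_i^u=\Big(\rho\frac{d}{d\rho}\Big)^r\frac{1-\rho^U}{1-\rho}\,\bigg|_{\rho=\rho_i},\qquad0\le r\le c.$$

Each sum is a fixed polynomial in $\rho_i$ and the numbers $U^j\rho_i^U$ for $0\le j\le c$, divided by $(1-\rho_i)^{r+1}$. We obtain

$$U^j\rho_i^U=2^{-s(2cU^i-j)}$$

by applying (B) to $s^{-1}U^{-i}/(2c-jU^{-i})$, which (A) computes. Also $\rho_1=U^{-2c}$, $\rho_{i+1}=\rho_i^U$, and $4^{-h}=\rho_\kappa^U$.

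Thus (A) computes (6), and then $1/Y$ by dividing $4^{-h}$ by (6). It also computes $1/h$. All registers lie in $[0,1]$, and all denominators are bounded away from zero.

**Reading one digit.** Let $B=2^{4hY}$. Apply (B) to $1/(2hY)$ and to $h^{-1}Y^{-2}/(4-Y^{-2})$. This gives $B^{-1/2}$ and $2^hB^{-Y}$. Set

$$v_1=2B^{-1/2},\qquad v_2=(1+4/B)\,2^{h+1}B^{-Y}.$$

The binomial series gives

$$x=\frac{\sqrt{1+v_1^2}}{v_2}=\frac{2^{-h-1}B^Y}{\sqrt{1+4/B}}=2^{-h-1}\sum_{j\ge0}(-1)^j\binom{2j}{j}B^{Y-j}.$$

- The terms with $j<Y$ are integers.
- The terms with $j>Y$ have total absolute value at most $4^{Y+1}/B<1/20$.
- By (5), the term $j=Y$ is an integer if $Z>0$, and half an odd integer if $Z=0$.

Since $x\ge Y\ge2R$, instruction (C) decides whether $I\in\mathcal L$. ∎

### A.4 Proof of Proposition 4

Here $C$ denotes quantities at most $2^{\mathrm{poly}(S)}$, and $q_t=q^{(t)}$.

The update is the gradient of the convex function $F(q)=\beta^{-1}\Omega^*(\beta Xq)$. Each support determines a closed polyhedron $P$, called a piece, on which the update is $\Phi_P(q)=A_Pq+b_P$ with $A_P$ symmetric and positive semidefinite. There are at most $2^N$ pieces, each with rational data of polynomial size. Choose $P_t\ni q_t$ and write $A_t=A_{P_t}$.

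We use three facts.

**(i) Separation.** By Liouville's inequality, a nonzero rational expression of polynomial degree and bit length in at most two eigenvalues of the matrices $A_P$ has absolute value at least $1/C$.

**(ii) Hoffman's bound.** Consider homogeneous linear constraints with coefficients $r+r'\lambda$, where $r,r'$ are rationals of polynomial size and $\lambda$ is one such eigenvalue. A vector violating each constraint by at most $\epsilon$ is within $C\epsilon$ of an exact solution. Indeed, Hoffman's constant is controlled by the least singular values of independent sets of constraints, and (i) bounds their Gram determinants.

**(iii) Windows.** Suppose that, on an interval of times, $|\rho_t|\le C$ and

$$\|u_{t+1}-u_t\|^2+\mathrm{dist}(\rho_t,\Lambda)\le C(\rho_{t+1}-\rho_t),\qquad|\Lambda|\le C.\tag{7}$$

For any $\epsilon\ge1/C$, the interval splits into at most $C$ single times and at most $C$ subintervals, called windows. Each window has some $\lambda\in\Lambda$ such that $|\rho_t-\lambda|$, $\|u_t-u_s\|$ and $\|u_{t+1}-u_s\|$ are at most $\epsilon$ for all $s,t$ in it.

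To prove (iii), note that $\rho_t$ is nondecreasing, so at most $C/\theta$ times have $\mathrm{dist}(\rho_t,\Lambda)>\theta$. Group the other times by their nearest $\lambda$. Within a group, $|\rho_t-\lambda|$ first decreases and then increases, at least geometrically with ratios $1\mp1/C$. Summing square roots in (7) bounds the path length of $u_t$ by $C\sqrt\theta$. Choose $\theta$ small and split off the last time of each finite group.

**Localizing at fixed points.** Take $u_t=q_t$ and $\rho_t=F(q_t)-\|q_t\|^2/2$. Convexity gives $\rho_{t+1}-\rho_t\ge\|q_{t+1}-q_t\|^2/2$.

On each piece, $F(q)-\|q\|^2/2$ is a quadratic with gradient $\Phi_P(q)-q$. If this quadratic has a critical point in $\mathbb R^D$, it differs from its critical value by at most $C\|\Phi_P(q)-q\|^2$. Otherwise its gradient always has norm at least $1/C$. Thus (7) holds, with $\Lambda$ consisting of zero and the critical values.

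In each window, apply (ii) to $(q_s,1)$ and the homogenized constraints $q\in P_t$ and $\Phi_{P_t}(q)=q$. This gives a fixed point $\bar q$ lying in every piece used in the window.

Let $H_P$ be the set of inward normals of $P$ that are tight at $\bar q$, and put $\mathcal K_P=\{w:h^\top w\ge0\text{ for all }h\in H_P\}$. Then $q_t-\bar q\in\mathcal K_{P_t}$. Convexity of $F$ near $\bar q$ gives

$$w'^\top A_{P'}w'+w^\top A_Pw\ge2w'^\top A_Pw\qquad(w\in\mathcal K_P,\ w'\in\mathcal K_{P'}).\tag{8}$$

**Reducing the dimension.** Consider any interval with sets $H_P$ having these two properties. Let $W$ be the smallest subspace that contains all $H_P$, contains the ranges of all $A_P-A_{P'}$, and is invariant under one $A_P$. It is then invariant under all of them, and they agree on $W^\perp$. A Krylov basis shows that $W$ has a rational description of polynomial size.

Let $w_t$ be the projection of $q_t-\bar q$ onto $W$, so that $w_{t+1}=A_tw_t$. Call an interval *affine* if $q_{t+1}=\Phi_{P_s}(q_t)$ for all $s,t$ in it. Once $w_t=0$, the rest of the current interval is affine.

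On the earlier part, set $u_t=w_t/\|w_t\|$, $\rho_t=u_t^\top A_tu_t$ and $n_t=\|A_tu_t\|$. By (8),

$$\rho_{t+1}-\rho_t\ge2(n_t-\rho_t)=n_t\|u_{t+1}-u_t\|^2.$$

Except possibly at the first time, $n_t\ge1/C$. To see this, use (ii) to find $v\in\mathcal K_{P_t}\cap\ker A_t$ within $Cn_t$ of $u_t$. Apply (8) to $u_{t-1}$ and large multiples of $v$. It gives $v^\top u_t\le0$, so $\|v-u_t\|\ge1$.

Now let $\Lambda$ be the set of all eigenvalues of all $A_P$. If $\rho_t$ lies between consecutive elements $\lambda_-$ and $\lambda_+$, then $(A_t-\lambda_-)(A_t-\lambda_+)\succeq0$. By (i),

$$n_t^2-\rho_t^2\ge(\rho_t-\lambda_-)(\lambda_+-\rho_t)\ge\mathrm{dist}(\rho_t,\Lambda)/C.$$

Hence (7) holds after the first time is split off.

In each resulting window, $\|(A_t-\lambda)u_s\|\le C\epsilon$. So (ii) gives a nonzero $v\in W$ with $v\in\mathcal K_P$ and $A_Pv=\lambda v$ for every piece used in the window.

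Delete from each $H_P$ the normals not orthogonal to $v$. The cones grow, but (8) persists: adding a large common multiple of $v$ to $w$ and $w'$ puts them in the old cones and leaves the difference of the two sides unchanged. The new subspace lies in $W\cap v^\perp$.

The recursion therefore has depth at most $D$. Single times are affine, so it partitions all times into at most $C$ affine intervals.

**Bounding the intervals.** Suppose an affine interval starts at time $s$. For $j\ge1$, each defining affine form of a piece $P$, evaluated at $\Phi_P^j(q_s)$, equals

$$\gamma_0+\gamma_1j+\sum_{\lambda>0,\ \lambda\ne1}\gamma_\lambda\lambda^j.$$

All coefficients have absolute value at most $C$. The bit length of $q_s$ is $(s+1)\mathrm{poly}(S)$, so Liouville's inequality bounds nonzero coefficients below by $C^{-(s+1)}$. Because $A_P$ is symmetric, $\gamma_1$ does not depend on $q_s$, so it is zero or at least $1/C$ in absolute value. By (i), the bases are separated from each other and from 1. The sign is therefore constant for $j\ge C(s+1)$.

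If the interval contains the time $t=s+\lceil C(s+1)\rceil$, apply this with $P=P_t$. The orbit then stays in $P$ forever. The last interval is infinite, so there is a first interval of this kind. Each earlier interval multiplies $s+1$ by at most $C$. Hence the orbit stays in one piece from some time $t\le C^C$ onward.

If it later becomes constant at $x_i$, then $A_P^j(q_t-x_i)=0$ for some $j$. Symmetry implies $A_P(q_t-x_i)=0$, so $T\le t+1\le2^{2^{\mathrm{poly}(S)}}$. ∎
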